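# A Short Proof of the Time-consistent Dynamic Programming Equation for Utility Deviation-Risk Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

In this paper we give a short proof of the theorem of Gu, Si and Zheng that a strong equilibrium control of their constrained utility deviation-risk model satisfies a time-consistent dynamic programming equation. The proof regroups the terms of the equation and applies the tower property once. It needs neither a total variance formula nor a recursion for the equilibrium value function, adds no hypothesis, and gives the converse for time-consistent controls. Under smoothness and Dynkin-type conditions, the same computation yields the Hamilton-Jacobi-Bellman (HJB) equation for equilibrium controls that need not be strong.

**Keywords:** utility deviation-risk optimization, stochastic risk aversion, strong equilibrium, dynamic programming equation, tower property.

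**AMS MSC2010:** 49L20, 60H30

## 1. Introduction

Portfolios are commonly ranked by expected utility, following Merton [10], or by mean and variance, following Markowitz [9]. Gu, Si and Zheng [4] combine the two criteria. Their investor maximizes expected utility less a multiple of the deviation-risk $\mathcal R_t[\xi]=E_t[\xi^\beta]-(E_t[\xi])^\beta$ of the terminal wealth $\xi$. The multiple $\lambda(t)$ depends on time, wealth and an exogenous factor. The problem is time-inconsistent, so one looks for equilibrium controls. The main result of [4], Theorem 2.3 there, is a dynamic programming equation for strong equilibria, a notion related to those of Huang and Zhou [6] and He and Jiang [5].

One approach to such equations goes back to Basak and Chabakauri [1], who obtain a recursion for the value function from the law of total variance. The proof in [4] follows it in three stages. It first establishes the generalized total variance formula

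$$\mathcal R_t[\xi]=E_t\big[\mathcal R_{t+h}[\xi]\big]+\mathcal R_t\big[E_{t+h}[\xi]\big]. \tag{1.1}$$

It then inserts the future risk aversion $\lambda(t+h)$ to form the future value function, which creates two correction terms. Finally it expands the value function again, and the corrections cancel.

A shorter argument can be extracted from a later part of [4]. Equation (2.15) there, in the proof of the verification theorem, uses (1.1) to compute the gain from a constant deviation, and that computation extends to all deviations. This is the shortest earlier route to the theorem that we know.

A second approach takes conditional expectations of functions of the terminal wealth as the unknowns. See Björk and Murgoci [2], Björk et al. [3], Kronborg and Steffensen [7] and Kryger et al. [8]. The work closest to ours is Wang et al. [11, proof of Theorem 3.2 in the arXiv version]. They pass from central to raw moments and use the tower property and Dynkin's formula to obtain a sufficient condition for equilibrium in a smooth diffusion model.

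The contribution of this paper is to prove the theorem of [4] by applying the raw-moment idea directly to the expression being maximized. Its two deviation-risk terms combine into raw moments, and one application of the tower property finishes the computation. This replaces all three stages above. Compared with the route through [4, (2.15)], it removes the auxiliary formula (1.1) and the decomposition of the criterion based on it. The gain is one of economy: the raw-moment idea belongs to the works just cited, and the identity we reach is [4, (2.15)] for general deviations.

Section 2 states the model, proves the theorem, and deduces the HJB equation and the verification theorem under explicit regularity conditions. Section 3 gives two examples, and Section 4 concludes.

## 2. Model and Main Results

We use the model of [4]. The augmented filtration $\{\mathcal F_t\}$ is generated by a Brownian motion $W$ and a Markov factor process $Y$, and $E_t=E[\,\cdot\,|\mathcal F_t]$. If the amount $\theta(s)$ is held in the stock, the wealth follows

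$$dX(s)=[rX(s)+\theta(s)(\mu-r)]\,ds+\theta(s)\sigma\,dW(s), \tag{2.1}$$

where $r,\mu,\sigma$ are functions of $(s,Y(s))$. For a function $f(s,x,y)$ we write $f(s)=f(s,X(s),Y(s))$ and $\Delta f(t)=f(t+h)-f(t)$. The standing definitions and assumptions are as follows.

**S1.** The control domain $\mathbb U\subseteq\mathbb R$ is arbitrary and $\beta\ge1$. The utility $u$ is concave on an interval $I$ on which $z\mapsto z^\beta$ is defined. This includes the utilities $u(z)=z^\alpha/\alpha$ of [4].

**S2.** The risk aversion is $\lambda(t)=\lambda(t,X(t),Y(t))$, where $\lambda$ is measurable and nonnegative.

**S3.** A control on $[t,T]$ is *admissible* if it is adapted and $\mathbb U$-valued, (2.1) has a unique solution, and $\xi=X(T)$ is $I$-valued and belongs to $L^\beta$. Its value at $X(t)=x$, $Y(t)=y$ is

$$J^\theta(t)=E_t[u(\xi)]-\lambda(t)\mathcal R_t[\xi],\qquad \mathcal R_t[\xi]=E_t[\xi^\beta]-(E_t[\xi])^\beta. \tag{2.2}$$

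**S4.** A *candidate* $\theta^*$ is a family of admissible feedback controls $\theta^*_{[s,T]}$, $0\le s\le T$. As in [4], the state is Markov under these controls and real-valued functions $M,U,V$ of $(s,x,y)$ are defined by

$$M(s)=E_s[u(\xi)],\qquad U(s)=E_s[\xi],\qquad V(s)=\mathcal R_s[\xi], \tag{2.3}$$

where $\xi$ is the terminal wealth when $\theta^*_{[s,T]}$ is used from the state $(X(s),Y(s))$. The value of the candidate is $J(t)=M(t)-\lambda(t)V(t)$.

Given a state $(x,y)$ at time $t$ and $0<h\le T-t$, a *deviation* is a control $\theta$ on $[t,t+h]$ for which

$$\hat\theta=\begin{cases}\theta&\text{on }[t,t+h],\\ \theta^*_{[t+h,T]}&\text{on }(t+h,T]\end{cases} \tag{2.4}$$

is admissible. One may allow all adapted deviations or only feedback ones, provided the same class is used in Definition 2.2 and Theorem 2.3.

**Definition 2.1** A candidate given by a single feedback law $\theta^*(t,x,y)$ is an *equilibrium control* if, at every $(t,x,y)$ with $t<T$ and for every constant deviation $\theta\in\mathbb U$,

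$$\liminf_{h\downarrow0}\frac{J(t)-J^{\hat\theta}(t)}{h}\ge0.$$

**Definition 2.2** A candidate is a *strong equilibrium control*, with constant $h_0>0$, if the following hold for all $(t,x,y)$ and all $h\in(0,h_0)$ with $t+h\le T$.

1. (Time consistency) $\theta^*_{[t,T]}$ and $\theta^*_{[t+h,T]}$ agree on $[t+h,T]$.
2. (Optimality) $J^{\hat\theta}(t)\le J(t)$ for every deviation $\theta$.

The first assertion below is Theorem 2.3 of [4].

**Theorem 2.3** *Assume S1–S4, and let $\theta^*$ be a strong equilibrium control with constant $h_0$. Then, for all $(t,x,y)$ and all $h\in(0,h_0)$ with $t+h\le T$,*

$$0=\max_{\theta(\cdot)}\Big\{E_t[\Delta M(t)]-\lambda(t)E_t[\Delta V(t)]-\lambda(t)\mathcal R_t[U(t)+\Delta U(t)]\Big\}, \tag{2.5}$$

*where the maximum is over deviations. The terminal conditions are $M(T,x,y)=u(x)$, $U(T,x,y)=x$ and $V(T,x,y)=0$.*

*Conversely, a time-consistent candidate that satisfies (2.5) for all these $(t,x,y,h)$ is a strong equilibrium control.*

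**Proof:** Take any candidate and any deviation $\theta$. Let $\Gamma(\theta)$ be the expression in braces and $\xi$ the terminal wealth under $\hat\theta$. After time $t+h$ the control is $\theta^*_{[t+h,T]}$, so (2.3) says that

$$M(t+h),\qquad V(t+h)+U(t+h)^\beta,\qquad U(t+h)$$

are the conditional expectations of $u(\xi)$, $\xi^\beta$ and $\xi$ given $\mathcal F_{t+h}$. Writing out $\mathcal R_t$ and then using the tower property, we get

$$\begin{aligned}
J(t)+\Gamma(\theta)&=E_t[M(t+h)]-\lambda(t)E_t\big[V(t+h)+U(t+h)^\beta\big]+\lambda(t)\big(E_t[U(t+h)]\big)^\beta\\
&=E_t[u(\xi)]-\lambda(t)E_t[\xi^\beta]+\lambda(t)\big(E_t[\xi]\big)^\beta\;=\;J^{\hat\theta}(t).
\end{aligned} \tag{2.6}$$

Hence optimality is equivalent to $\Gamma(\theta)\le0$ for all $\theta$. Under time consistency, taking $\theta=\theta^*_{[t,T]}$ on $[t,t+h]$ gives $\hat\theta=\theta^*_{[t,T]}$, and so $\Gamma(\theta)=0$. This proves both directions. The terminal conditions are (2.3) at $s=T$. □

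**Remark 2.1** Admissibility makes every term in (2.6) well defined. The variables $\xi$ and $\xi^\beta$ are integrable. Jensen's inequality gives $|U(t+h)|^\beta\le E_{t+h}[|\xi|^\beta]$, so $U(t+h)^\beta$ and $V(t+h)$ are integrable too. A concave function has an affine majorant, so $u(\xi)^+$ is integrable. The tower property therefore applies to $u(\xi)$, and both sides of (2.6) equal $-\infty$ if $E_t[u(\xi)]=-\infty$.

**Remark 2.2** The proof never uses $\lambda(t+h)$. In contrast, the separate terms in [4, (2.6)–(2.8)] involve conditional expectations of $\lambda(t+h)$ and $\lambda(t+h)V(t+h)$, whose finiteness is not among the stated assumptions. Note also that (2.6) with $u=0$ and $\lambda=1$ is (1.1) for $\xi$. So the whole theorem takes no more computation than the auxiliary formula from which the earlier arguments start.

The proof of the main theorem is complete. We next show that (2.6) also shortens the passage to the HJB equation. Suppose $dY=m\,ds+\nu\,dW_1$, where $m,\nu$ are functions of $(s,Y(s))$ and the Brownian motion $W_1$ has correlation $\rho$ with $W$. Put

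$$\mathcal L^\theta f=\partial_tf+[rx+\theta(\mu-r)]\partial_xf+\tfrac12\theta^2\sigma^2\partial_{xx}f+m\partial_yf+\tfrac12\nu^2\partial_{yy}f+\rho\theta\sigma\nu\,\partial_{xy}f .$$

If $Y$ is instead a Markov chain with generator $(q_{ij})$, replace the last three terms by $\sum_jq_{yj}f_j$, where $f_j=f(t,x,j)$. Set $N=V+U^\beta$. We use the following conditions, at every $(t,x,y)$ with $t<T$.

**R1.** The functions $M,U,V$ are $C^{1,2}$ in time and the continuous state variables, and $U$ takes values in an open interval where $z^\beta$ is $C^2$. In the chain case, the series for $M,U,V,U^\beta$ converge absolutely.

**R2.** Each constant $\theta\in\mathbb U$ is a deviation for small $h$, and under it $E_t[\Delta f(t)]=h\,\mathcal L^\theta f(t,x,y)+o(h)$ for $f=M,N,U$.

**R3.** $\mathcal L^{\theta^*(t,x,y)}f(t,x,y)=0$ for $f=M,N,U$.

Condition R2 is the infinitesimal form of Dynkin's formula, and R3 is the backward Kolmogorov equation for the three conditional expectations. Formulas of both kinds are used in [4] without stated conditions.

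Define $K^\theta=\mathcal L^\theta(U^\beta)-\beta U^{\beta-1}\mathcal L^\theta U$. In the diffusion case the chain rule gives

$$K^\theta=\tfrac12\beta(\beta-1)U^{\beta-2}\big[(\theta\sigma\partial_xU)^2+(\nu\partial_yU)^2+2\rho\theta\sigma\nu\,\partial_xU\,\partial_yU\big],$$

and in the Markov chain case it gives

$$K^\theta=\tfrac12\beta(\beta-1)U^{\beta-2}(\theta\sigma\partial_xU)^2+\sum_jq_{yj}\big(U_j^\beta-\beta U^{\beta-1}U_j\big).$$

In these two cases, equation (2.7) below is that of Corollary 2.4 and Corollary 2.6 of [4], respectively.

**Corollary 2.4** *Let a candidate be given by a single feedback law and satisfy R1–R3. It is an equilibrium control if and only if, at every $(t,x,y)$ with $t<T$,*

$$0=\max_{\theta\in\mathbb U}\big\{\mathcal L^\theta M-\lambda\,\mathcal L^\theta V-\lambda K^\theta\big\}. \tag{2.7}$$

**Proof:** Since $J=M-\lambda(N-U^\beta)$, identity (2.6) can be written as

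$$J^{\hat\theta}(t)-J(t)=E_t[\Delta M(t)]-\lambda(t)E_t[\Delta N(t)]+\lambda(t)\Big[\big(U(t)+E_t[\Delta U(t)]\big)^\beta-U(t)^\beta\Big].$$

Take $\theta$ constant, divide by $h$ and let $h\downarrow0$. By R1 and R2 the limit is

$$H(\theta)=\mathcal L^\theta M-\lambda\,\mathcal L^\theta N+\lambda\beta U^{\beta-1}\mathcal L^\theta U, \tag{2.8}$$

which equals the expression in braces in (2.7). So Definition 2.1 says exactly that $H\le0$ on $\mathbb U$, while R3 gives $H(\theta^*(t,x,y))=0$. □

The power is applied here only after the expectation has been taken. An ordinary derivative therefore replaces the auxiliary process and the Itô expansion of [4, (2.12)–(2.13)].

**Proposition 2.5** (Verification Theorem) *Assume $\lambda>0$. Let $M,U,V$ be functions satisfying R1, R2, (2.7) and the terminal conditions of Theorem 2.3. Suppose that a feedback law $\theta^*$ is a candidate, attains the maximum in (2.7), and satisfies $\mathcal L^{\theta^*}M=\mathcal L^{\theta^*}U=0$. Suppose also that, under $\theta^*$ and from every initial point $(t,x,y)$, the process $f(s)-\int_t^s\mathcal L^{\theta^*}f(v)\,dv$ is a martingale on $[t,T]$ for $f=M,N,U$. Then $\theta^*$ is an equilibrium control.*

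**Proof:** By (2.8), $0=H(\theta^*)=-\lambda\mathcal L^{\theta^*}N$, so R3 holds. Thus $M(s),N(s),U(s)$ are martingales under $\theta^*$, with terminal values $u(\xi),\xi^\beta,\xi$. It follows that $M,U,V$ are the functions in (2.3), and Corollary 2.4 applies. □

## 3. Examples

We give two uses of (2.6). The first concerns an equilibrium that is not strong, and the second a utility that depends on the initial state.

### 3.1 Constant risk aversion

Let $u(z)=z$, $\beta=2$, $I=\mathbb U=\mathbb R$ and $r=0$. Let $\mu,\sigma$ and $\lambda\equiv\gamma$ be positive constants, and put $\kappa=\mu/\sigma$. For the control $\theta^*\equiv\mu/(2\gamma\sigma^2)$ of [1],

$$M=U=x+\frac{\kappa^2(T-t)}{2\gamma},\qquad V=\frac{\kappa^2(T-t)}{4\gamma^2}.$$

By (2.6), the gain from a deviation is

$$\Gamma(\theta)=E_t[\Delta X(t)]-\gamma\,\mathrm{Var}_t[\Delta X(t)]-\frac{\kappa^2h}{4\gamma}.$$

A constant deviation gives $\Gamma(\theta)=-h\gamma\sigma^2(\theta-\theta^*)^2\le0$, so $\theta^*$ is an equilibrium control.

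Now deviate on $[t,t+h]$ to the pre-commitment control of Zhou and Li [12]:

$$\theta(s)=\frac{\mu}{\sigma^2}G(s),\qquad G(s)=x+g-X(s),\qquad g=\frac{e^{\kappa^2h}}{2\gamma}.$$

Then $dG=-G(\kappa^2ds+\kappa\,dW)$ and $G(t)=g$. Hence $E_t[G(t+h)]=ge^{-\kappa^2h}$ and $E_t[G(t+h)^2]=g^2e^{-\kappa^2h}$. Since $\Delta X(t)=g-G(t+h)$,

$$\Gamma(\theta)=\frac{e^{\kappa^2h}-1-\kappa^2h}{4\gamma}>0 .$$

So $\theta^*$ is not a strong equilibrium control, a phenomenon found by He and Jiang [5]. Equation (2.5) fails for this control, while (2.6) and Corollary 2.4 still apply.

### 3.2 State dependent utility

Remark 2.4 of [4] asks whether the utility may depend on the initial wealth $x$ without enlarging the state space. For finite sums

$$u(x,z)=\sum_{k=1}^na_k(x)u_k(z)$$

it may, as the approach of [7, 8] would suggest. Require each $u_k(\xi)$ to be integrable for admissible controls, and define $M_k(s)=E_s[u_k(\xi)]$ as in (2.3). Like $\lambda(t)$, the coefficients $a_k(x)$ are known at time $t$, and $E_t[M_k(t+h)]=E_t[u_k(\xi)]$ under $\hat\theta$.

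Hence (2.6) and Theorem 2.3 hold with $M(t)$ and $M(t+h)$ replaced by $\sum_ka_k(x)M_k(t)$ and $\sum_ka_k(x)M_k(t+h)$, and with terminal conditions $M_k(T,x,y)=u_k(x)$. Every unknown is still a function of $(t,x,y)$ alone. We make no claim for general $u(x,z)$.

## 4. Conclusions

The expression maximized in the dynamic programming equation of [4] is exactly the gain from a temporary deviation. Once $V+U^\beta$ is recognized as a conditional moment, this follows from the tower property, and the theorem and its converse follow with it. Under R1–R3, differentiating the same identity characterizes equilibrium controls by the HJB equation. General existence of equilibria and uniqueness for the HJB system are separate questions that we have not addressed.

## References

[1] Basak, S., Chabakauri, G. (2010) Dynamic mean-variance asset allocation, *Review of Financial Studies*, 23, 2970–3016.

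[2] Björk, T., Murgoci, A. (2014) A theory of Markovian time-inconsistent stochastic control in discrete time, *Finance and Stochastics*, 18, 545–592.

[3] Björk, T., Murgoci, A., Zhou, X.Y. (2014) Mean-variance portfolio optimization with state-dependent risk aversion, *Mathematical Finance*, 24, 1–24.

[4] Gu, J.W., Si, S., Zheng, H. (2020) Constrained utility deviation-risk optimization and time-consistent HJB equation, *SIAM Journal on Control and Optimization*, 58, 866–894.

[5] He, X.D., Jiang, Z.L. (2021) On the equilibrium strategies for time-inconsistent problems in continuous time, *SIAM Journal on Control and Optimization*, 59, 3860–3886.

[6] Huang, Y.J., Zhou, Z. (2021) Strong and weak equilibria for time-inconsistent stochastic control in continuous time, *Mathematics of Operations Research*, 46, 428–451.

[7] Kronborg, M.T., Steffensen, M. (2015) Inconsistent investment and consumption problems, *Applied Mathematics and Optimization*, 71, 473–515.

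[8] Kryger, E., Nordfang, M.B., Steffensen, M. (2020) Optimal control of an objective functional with non-linearity between the conditional expectations: solutions to a class of time-inconsistent portfolio problems, *Mathematical Methods of Operations Research*, 91, 405–438.

[9] Markowitz, H.M. (1952) Portfolio selection, *Journal of Finance*, 7, 77–91.

[10] Merton, R.C. (1971) Optimum consumption and portfolio rules in a continuous-time model, *Journal of Economic Theory*, 3, 373–413.

[11] Wang, Y., Liu, J., Bensoussan, A., Yiu, K.F.C., Wei, J. (2025) On stochastic control problems with higher-order moments, *SIAM Journal on Control and Optimization*, 63, 1560–1589. arXiv:2412.13521.

[12] Zhou, X.Y., Li, D. (2000) Continuous-time mean-variance portfolio selection: a stochastic LQ framework, *Applied Mathematics and Optimization*, 42, 19–33.
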